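# Fully Mergeable Coresets of Polyloglogarithmic Size in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $d$, we give a deterministic summary of point sets in $\mathbb R^d$ that contains an ε-kernel and can be merged in any order. The summary of $n$ points consists of $\varepsilon^{-O(d^2)}(\log\log n)^{O(d^3)}$ real numbers. Nothing is assumed about the spread or fatness of the points, and $n$ need not be known in advance. For $d\ge2$, the bounds obtainable from published methods for unrestricted merging grow as a power of $\log n$. For fixed ε we therefore improve the dependence on $n$ exponentially, at the price of a larger polynomial in $1/\varepsilon$. The result gives mergeable summaries for width, minimum-volume bounding box, minimum-width annulus and related problems, and it extends to kernels with outliers.

## 1 Introduction

An ε-kernel of a point set is a subset that preserves the width in every direction up to a factor $1-\varepsilon$. Agarwal, Har-Peled and Varadarajan [2] showed that kernels of size $O(\varepsilon^{-(d-1)/2})$ exist and that many shape-fitting problems can be solved approximately on them.

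The union of two kernels is a kernel of the union, but shrinking it back to its original size adds error. The logarithmic method [7] controls this error with $O(\varepsilon^{-(d-1)/2}\log^d n)$ space [2]. When points arrive one at a time, the dependence on $n$ can be avoided altogether. Chan [8] proved this, Agarwal and Yu [4] improved the bound, and Zarrabi-Zadeh [11] came within a factor $\log(1/\varepsilon)$ of the offline size.

Distributed aggregation asks for more. In the *mergeable* model of Agarwal *et al.* [1], the summaries of any two data sets must be combined into a summary of their union with the same error guarantee, and this may be repeated along an arbitrary tree. The mergeable kernels of [1] have optimal size, but they require a common reference frame in which the sets are fat.

Without such a frame, one can use the logarithmic method. Alternatively, one can run the algorithm of [11] with error $\varepsilon/\log n$ and always insert the kernel of the smaller set into the structure of the larger. For points on a grid $[U]^d$, there are also sketches of size polylogarithmic in $U$ [5, 9]. To our knowledge, no published method handles arbitrary merges in $(\log n)^{o(1)}$ space for any $d\ge2$.

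**Table 1.** Sizes of summaries containing an ε-kernel.

| Method | Size | Merges |
|---|---|---|
| Zarrabi-Zadeh [11] | $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ | single insertions |
| Agarwal *et al.* [1] | $O(\varepsilon^{-(d-1)/2})$ | fat in a common frame |
| Logarithmic method [2] | $O(\varepsilon^{-(d-1)/2}\log^d n)$ | arbitrary |
| Smaller into larger, using [11] | $O((\frac{\log n}{\varepsilon})^{(d-1)/2}\log\frac{\log n}{\varepsilon})$ | arbitrary |
| This paper | $\varepsilon^{-O(d^2)}(\log\log n)^{O(d^3)}$ | arbitrary |

**Our Results.** We prove the last bound of Table 1 in every fixed dimension (Theorem 3). It is a bound on space, counted in real numbers. We do not analyze the time per merge, and the earlier bounds remain better when ε is very small relative to $n$.

Our starting point is an observation behind [8, 11]: after the convex hull has grown considerably, the old points lie close to a lower-dimensional flat. A streaming algorithm can keep a single coordinate system for that flat. In a merge, the two sides bring different coordinate systems, and converting from one to the other introduces error.

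We let the coordinate system move and charge for the distance it travels. It is chosen to minimize a convex function with a *sharp* minimum, and the minimum value can only decrease under merging. After normalization, this bounds the total motion along any path of the merge tree by a constant, once the directions of growth are discounted. We then arrange that a motion of size θ causes error only $O(\varepsilon\theta)$. Each path splits into $O(\log n)$ stages, so motions below $\varepsilon/\log n$ need not be resolved. Only $O(\log\log n+\log(1/\varepsilon))$ scales remain.

## 2 Preliminaries

Write $w(P,u)=\max_{p,q\in P}\langle p-q,u\rangle$. A subset $Q\subseteq P$ is an *ε-kernel* if $w(Q,u)\ge(1-\varepsilon)w(P,u)$ for all $u$. We compute with exact reals, floors and logarithms. Constant factors may depend on the dimension, but the constants in exponents such as $O(d^2)$ do not.

**Theorem 1 (Zarrabi-Zadeh [11]).** *There is a deterministic algorithm that maintains an ε-kernel of a stream of points in $\mathbb R^d$ in $O(\varepsilon^{-(d-1)/2}\log(2/\varepsilon))$ space.*

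If $Q$ is an $(\varepsilon/2)$-kernel of $X$ and $\varepsilon\le1$, comparing support functions gives
$$X\subseteq \operatorname{conv}Q+\varepsilon(\operatorname{conv}Q-\operatorname{conv}Q).\tag{1}$$
If $x=\sum\alpha_iq_i$ with $q_i\in Q$, $\sum\alpha_i=1$ and $\sum|\alpha_i|\le1+\varepsilon$, separating the positive and negative coefficients gives
$$x\in \operatorname{conv}Q+\tfrac\varepsilon2(\operatorname{conv}Q-\operatorname{conv}Q).\tag{2}$$

**Bodies.** Our recursion changes the dimension, so we work in $\mathbb R^D$. Put $[X]=\operatorname{conv}(X\cup-X)$. A *body* is a full-dimensional polytope $K=-K$, and $\|\cdot\|_K$ is the norm with unit ball $K$. Let $V_j=\operatorname{span}(e_1,\dots,e_j)$ and
$$\lambda_j(K)=\max\{x_j: x\in K\cap V_j\}.$$
These lengths are monotone in $K$. Call a maximizer $g_j$ a *$j$-th axis* of $K$. Eliminating coordinates from last to first writes any $x\in K$ as $\sum\alpha_jg_j$ with $|\alpha_j|\le2^{D}$. This is a fixed-flag version of the bounding-box constructions in [6, 11].

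**Schemes.** A *ranked tree* is a rooted tree with at most two children per node and a positive integer rank at each node. Ranks do not decrease toward the root, and each node has at most one child of its own rank.

A merge tree is ranked by its Strahler numbers. A leaf has rank 1, and a parent has the larger of its children's ranks, plus one if they are equal. A node above $n$ leaves then has rank at most $1+\log_2n$.

Each node $v$ receives a finite, possibly empty, set $X_v$ of inputs. A *scheme* computes the summary at $v$ from $X_v$, the rank of $v$, and the children's summaries. The summary includes a set $Q_v\subseteq X_v\cup\bigcup_cQ_c$ of stored inputs, where $c$ ranges over the children. Define
$$K_v=\Big[X_v\cup\bigcup_cQ_c\Big],\qquad C_v=[\text{all inputs in the subtree of }v].$$
Nodes with no input in their subtree are ignored. The scheme has *accuracy* η at $v$ if $C_v\subseteq(1+\eta)[Q_v]$. Accuracy at most 1 at the children implies
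$$K_v\subseteq C_v\subseteq2K_v.\tag{3}$$

An input is a *$(k,L)$-instance* if all ranks are at most $L$, every $C_v$ is a body, and we are given a nonempty set $J$ of $D-k$ coordinates and numbers $c_j>0$ such that
$$c_j\le\lambda_j(C_v)\le Lc_j\qquad\text{for all }v\text{ and all }j\in J.$$
The other $k$ coordinates are *free*. The instance is *normalized* if $2\le\lambda_j(C_v)\le16$ for $j\in J$. We construct schemes by induction on $k$.

**Restarts.** Suppose each node computes a label. We may run a separate scheme on each maximal connected set of equally labelled nodes, treating the points stored by a differently labelled child as new inputs. The factors $1+\eta$ of these pieces multiply along each path.

## 3 Sharp Frames

Fix $J$. In this section every body $K$ satisfies $1\le\lambda_i(K)\le16$ for $i\in J$. Define
$$a_i^\pm(f)=\min_{q\in f+V_i}\big(32\|q\|_K\pm(f-q)_i\big),\qquad
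\varphi_K(f)=\|f\|_K+\sum_{i\in J}100^i\max\{a_i^+(f),a_i^-(f)\}.$$
The minima exist because $|z_i|\le16\|z\|_K$ for $z\in V_i$.

**Lemma 1.**

(a) *The function $\varphi_K$ is convex, piecewise linear and $O(1)$-Lipschitz in $\|\cdot\|_K$. Moreover, $\|f\|_K\le\varphi_K(f)=O(\|f\|_K)$.*

(b) *If $K=[X]$, then each $f$ has a set of $O(1)$ witnesses in $X$ such that $\varphi_{K'}(f)\le\varphi_K(f)$ for every body $K'$ containing them.*

(c) *Let $b_i\in(e_i+V_{i-1})\cap2K$ for $i\in J$. Every translate $A$ of $\operatorname{span}\{b_i:i\in J,\ i<j\}$ contains a point $f^*$ such that*
$$\|f-f^*\|_K\le\varphi_K(f)-\varphi_K(f^*)\qquad\text{for all }f\in A.$$

*Proof.* (a) Each $a_i^\pm$ is a partial minimum of a convex piecewise linear function, and it vanishes at 0. Translating $q$ along with $f$ shows that it is 32-Lipschitz. If $q,q'$ attain $a_i^+(f),a_i^-(f)$, then $q'-q\in V_i$, so
$$a_i^+(f)+a_i^-(f)=32(\|q\|_K+\|q'\|_K)+(q'-q)_i\ge0.$$
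Hence every term of the sum defining $\varphi_K$ is nonnegative.

(b) It suffices that the norms of $f$ and of the $2|J|$ minimizers $q$ do not increase. By Carathéodory's theorem, $D+1$ points of $X$ ensure this for each vector.

(c) For $z\in V_i$ we have $a_i^\pm(f+z)=a_i^\pm(f)\pm z_i$. Parametrize $A$ by the coefficients $\alpha_i$ of the $b_i$. Then $a_i^+-a_i^-$ equals $2\alpha_i$ plus a function of the $\alpha_h$ with $h>i$. Thus exactly one point $f^*\in A$ has $a_i^+=a_i^-$ for all $i\in J$ with $i<j$.

Move from $f$ to $f^*$ by establishing these equalities in decreasing order of $i$. Suppose step $i$ adds $\alpha b_i$. It has length at most $2|\alpha|$, leaves the terms of index above $i$ unchanged, and lowers the $i$-th term by $100^i|\alpha|$. The remaining terms rise by at most $(2+64\sum_{1\le h<i}100^h)|\alpha|$. So $\varphi_K$ falls by at least $2|\alpha|$. Summing over the steps proves the claim. □

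For $j\in J$, let $f_j$ minimize $\varphi_K$ on $e_j+V_{j-1}$, with value $\mu_j$. The *frame* of $K$ is the matrix $F$ with columns $f_j$, and its *score* is $\sigma=\sum_j\mu_j$. Since $K$ meets $e_j+V_{j-1}$, we have $\|f_j\|_K=O(1)$ and $0\le\sigma=O(1)$.

For $\theta\ge0$, define
$$S_j(\theta)=\{f\in e_j+V_{j-1}:\varphi_K(f)\le\mu_j+\theta\},$$
$$\Delta_j(\theta)=S_j(\theta)-S_j(\theta)+\theta K,\qquad N(\theta)=\sum_{j\in J}\Delta_j(\theta).$$
The symmetric polytope $N(\theta)$ measures how much nearly optimal frames can differ. These sets increase with θ. By Lemma 1(a), for $a\ge1$,
$$\Delta_j(a\theta)\subseteq a\Delta_j(\theta),\qquad \theta K\subseteq N(\theta)\subseteq O(1+\theta)K.\tag{4}$$
For $K=K_v$ we write $\varphi_v$, $f_j^v$, $\mu_j^v$, $F_v$, $\sigma_v$, $S_j^v$, $\Delta_j^v$ and $N_v$.

## 4 The Main Algorithm

We describe a scheme of accuracy $O(\varepsilon)$ for normalized $(k,L)$-instances. Here $1/\varepsilon$ is an integer, sufficiently large in terms of $D$. Put $\tau=\varepsilon/L$.

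When processing $v$, we assume (3) at $v$ and its descendants. Section 5 justifies this by induction. In particular, Section 3 applies to each $K_v$. Every node stores the witnesses of its frame vectors, so $\mu_j^v$ and $\sigma_v$ never increase toward the root.

**Windows.** For a free coordinate $j$, let $E_j(v)$ be the maximum of $\lfloor\log_{1/\tau}\lambda_j(K_w)\rfloor$ over the subtree of $v$. A *window* is a set of nodes of one of two kinds:

- all nodes of a given rank;
- all nodes with $E_j(v)\in\{E,E+1\}$, for a given free $j$ and integer $E$.

Each node belongs to $2k+1$ windows. A window meets every leaf-to-root path in a contiguous segment.

**Reservoirs.** Suppose each node $w$ of a window offers a possibly empty polytope of *items* contained in $O(1/\tau)K_w$. A *reservoir* keeps, at each node $v$ of the window, a finite subset $R$ of the items offered at or below $v$. It guarantees that all these items lie in
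$$\operatorname{conv}R+\varepsilon(\operatorname{conv}R-\operatorname{conv}R)+\varepsilon\tau C_v.\tag{5}$$

**Lemma 2.** *A reservoir for a rank window can be implemented by Theorem 1. A reservoir for a coordinate window can be implemented by a scheme of accuracy ε for $(k-1,O(\tau^{-4}))$-instances in $\mathbb R^{D+1}$.*

*Proof.* Only the vertices of the offered polytopes need to be inserted. In a rank window, the nodes at or below $v$ form a path. Their items form a stream, and (1) applies.

Now consider a window for coordinate $j$. Each node $w$ that offers items inserts $(x,1)$ for its items $x$, and $(\tau z,0)$ for the vertices $z$ of $K_w$. The resulting symmetric hull $\hat C_v$ is a body with $\lambda_{D+1}(\hat C_v)=1$. For any such $w$ at or below $v$ and any $i\le D$,
$$\tau\lambda_i(K_w)\le\lambda_i(\hat C_v)\le O(1/\tau)\lambda_i(C_v).$$
By (3), the values $\lambda_j(K_w)$ and $\lambda_j(C_v)$ lie in $[\tau^{-E}/2,\,2\tau^{-E-2}]$. Hence the lengths indexed by $J\cup\{j,D+1\}$ stay in known intervals of ratio $O(\tau^{-4})$, and $k-1$ free coordinates remain.

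Accuracy ε expresses $(x,1)$ in terms of stored inputs, with total absolute coefficient at most $1+\varepsilon$. The coefficients of the lifted items sum to 1. Those of the vectors $(\tau z,0)$ therefore have absolute sum at most ε, and (2) gives (5). □

**Thresholds.** We need reservoirs at many thresholds, spaced as in exponential histograms [10]. For real $a$, let
$$T(a)=\{s:\ s\in\beta\mathbb Z\text{ and }a\le s\le a+3\beta\text{ for some }\beta\in\{\tau,2\tau,4\tau,\dots\},\ \beta\le1/\tau\}.$$
This set has $O(\log(1/\tau))$ elements and the following properties.

- **(T1)** If $s\in T(a)$ and $a\le a'\le s$, then $s\in T(a')$.
- **(T2)** If $a\le b\le a+1/\tau$, then some $s\in T(a)$ satisfies $b\le s\le b+(b-a)+\tau$.

The first is immediate. For the second, take the least β with $b-a\le2\beta$ and round $b$ up to a multiple of β.

**Tips.** Let $Y$ be the set of points on the boundary of $[-1,1]^J$ whose coordinates are multiples of $\varepsilon^2$. Let $B$ be a constant depending only on $D$, to be fixed in Lemma 8. For $y\in Y$, a pair $(x,r)$ is a *$(y,s)$-tip at $w$* if
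$$\sigma_w\le s,\qquad x\in K_w,\qquad 0\le r\le B,\qquad x-rF_wy\in B\,N_w(s-\sigma_w).$$
Thus a tip is a point of $K_w$ near a ray of the frame, and $r$ records how far out it lies.

> **Merge at $v$.** Compute $K_v$, its frame and the values $E_j(v)$. For each window containing $v$, update the following structures, using the children in that window and the items offered by $v$.
>
> **A.** One reservoir, to which each node $w$ offers $K_w$.
>
> **B.** For each $j\in J$ and $s\in T(\mu_j^v)$, a reservoir to which $w$ offers $\{f\in e_j+V_{j-1}:\varphi_w(f)\le s\}$.
>
> **C.** For each $y\in Y$ and $s\in T(\sigma_v)$, a tip $(x^*,r^*)$ with largest $r^*$ among the $(y,s)$-tips in the window at or below $v$. In addition, for each $r_0$ with $-r_0\in T(-r^*)$, a reservoir to which $w$ offers the points $x$ of its $(y,s)$-tips with $r\ge r_0$.
>
> Discard all other structures.

**Figure 1.** The merge procedure.

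All offered sets are polytopes in $O(1/\tau)K_w$. By (T1), a structure needed at $v$ either was maintained by a given child or has no items in that child's subtree. The procedure is therefore well defined.

Items need not be inputs, so every retained item carries $O(1)$ inputs as witnesses. These are chosen at the node $w$ that offered it. In A and C, they are inputs whose symmetric hull contains the item, and the same is done for $x^*$. In B, they are given by Lemma 1(b). The set $Q_v$ consists of all these witnesses together with those of $F_v$.

## 5 Analysis

Fix a node $o$ and assume accuracy at most 1 at its proper descendants. Then (3) holds throughout its subtree. We prove accuracy $O(\varepsilon)$ at $o$ with a constant depending only on $D$, which closes the induction for small ε.

### Passing through a window

Say that $v$ *sees* a proper descendant $w$ if $w$ shares a window with the child $c$ of $v$ on the path to $w$. In particular, a node sees its children. In the next two proofs, the structures used are those kept by $c$ for the shared window. Their witnesses all lie in $K_v$.

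**Lemma 3.** *Suppose $v$ sees $w$. Then $K_w\subseteq(1+O(\varepsilon))K_v$. If also $\max\{\tau,\sigma_w-\sigma_v\}\le\theta\le1/(2\tau)$, then for all $j\in J$,*
$$\Delta_j^w(\theta)\cup\{f_j^w-f_j^v\}\subseteq O(1)\Delta_j^v(\theta).$$
*The constants do not depend on $B$.*

*Proof.* The first claim is (5) for reservoir A.

For the second, note that $\mu_j^v\le\mu_j^c\le\mu_j^w\le\mu_j^v+\theta$. By (T2), some $s\in T(\mu_j^c)$ satisfies $\mu_j^w+\theta\le s\le\mu_j^v+5\theta$. The corresponding reservoir in B was offered all of $S_j^w(\theta)$. By Lemma 1(b), its retained items lie in $S_j^v(5\theta)$. So (5) gives
$$S_j^w(\theta)\subseteq f_j^v+2\Delta_j^v(5\theta).$$
Now use (4) and $K_w\subseteq2K_v$. □

By composition, Lemma 3 also holds when $v$ and $w$ are linked by $O(1)$ steps of seeing.

**Lemma 4.** *Suppose $v$ sees $w$ and $\max\{\tau,\sigma_w-\sigma_v\}\le\theta\le1/(10\tau)$. Let $x\in K_w$, $y\in Y$ and $r\in[1/B,B]$ satisfy $x-rF_wy\in B\,N_w(\theta)$. Then*
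$$x\in K_v+O(B^3\varepsilon)N_v(\theta).$$

*Proof.* As above, choose $s\in T(\sigma_c)$ with $\sigma_w+\theta\le s\le\sigma_v+5\theta$. Then $(x,r)$ is a $(y,s)$-tip. By Lemma 3 with parameter $5\theta$, every $(y,s)$-tip $(x',r')$ in the window at or below $c$ satisfies
$$x'-r'F_vy\in O(B)N_v(\theta).\tag{6}$$
By (T2), there is a reservoir in C with $r_0\le r$ and $r^*-r_0\le2(r^*-r)+\tau$.

Fix a direction $u$. Let $h$ and ν be the support values of $K_v$ and $N_v(\theta)$ in direction $u$, and put $\gamma=\langle u,F_vy\rangle$. By (4), $\tau h\le\nu$ and $\tau|\gamma|=O(\nu)$.

We must show $\langle u,x\rangle\le h+O(B^3\varepsilon)\nu$, so assume $\langle u,x\rangle>h$. Both $x^*$ and $0$ belong to $K_v$. Comparing $x$ with each of them through (6) gives
$$(r^*-r)\gamma\le O(B)\nu,\qquad -r\gamma\le O(B)\nu.$$
For either sign of γ, it follows that $(r^*-r)|\gamma|=O(B^3)\nu$. The items of the chosen reservoir thus have width at most
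$$(r^*-r_0)|\gamma|+O(B)\nu=O(B^3)\nu$$
in direction $u$. Its retained items lie in $K_v$, so (5) completes the proof. □

### The motion of the frame

Fix an input $p\in X_{t_0}$, where $t_0$ is a proper descendant of $o$. On the path from $t_0$ to $o$, a *hop* goes from a node $w$ to the highest node $w'$ that sees it.

If $w'\ne o$, then $w'$ shares no window with $w$, since otherwise its parent would see $w$. So $w'$ has larger rank than $w$, and $E_j(w')\ge E_j(w)+2$ for every free $j$. Together with (3), this gives
$$\lambda_j(C_w)\le2\tau\lambda_j(C_{w'})\qquad\text{for every free }j.\tag{7}$$

Let $t_{i+1}$ be the node $D$ hops above $t_i$, and let $t_\ell$ be the last such node strictly below $o$. Then $\ell\le L$, and $o$ is at most $D$ hops above $t_\ell$. We abbreviate $K_{t_i},F_{t_i},N_{t_i},\sigma_{t_i}$ as $K_i,F_i,N_i,\sigma_i$, and write $\|\cdot\|_i$ for the norm of $K_i$.

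Choose axes $g_j$ of $C_o$ and define a linear map $\Pi:\mathbb R^D\to\mathbb R^J$ by
$$\Pi\Big(\sum_j\alpha_jg_j\Big)=\big(\alpha_j\lambda_j(C_o)\big)_{j\in J}.$$
This map is used only in the analysis. It satisfies $|\Pi x|=O(1)$ on $C_o$. For $x\in V_j$, the entries of $\Pi x$ with index above $j$ vanish, and $(\Pi x)_j=x_j$ if $j\in J$. Hence each $\Pi F_i$ is unit upper triangular with bounded entries, and has a bounded inverse.

**Lemma 5.** *If $i<\ell$ and $z\in C_{t_i}\cap\ker\Pi$, then $\|z\|_{i+1}=O(\tau)$.*

*Proof.* Let $t_i=w_0,\dots,w_D=t_{i+1}$ be the successive hops, and put $z^{(D)}=z$. For $j=D,\dots,1$, eliminate the $j$-th coordinate by setting
$$z^{(j-1)}=z^{(j)}-\alpha_jg'_j,$$
where $g'_j$ is a $j$-th axis of $C_{w_{D-j+1}}$. Inductively, $z^{(j)}\in V_j\cap2^{D-j}C_{w_{D-j}}$.

If $j$ is free, (7) gives $|\alpha_j|=O(\tau)$. If $j\in J$, then $\Pi z=0$ gives
$$|\alpha_j|\le|z^{(j)}_j|=|(\Pi z^{(j)})_j|=O\Big(\sum_{h>j}|\alpha_h|\Big).$$
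So every $\alpha_j$ is $O(\tau)$. Finally, $z=\sum\alpha_jg'_j$ and $g'_j\in2K_{i+1}$. □

Choose $b_j\in K_0\cap(e_j+V_{j-1})$ for $j\in J$. Let $b$ be the matrix with these columns, and put $\Lambda=b(\Pi b)^{-1}$. Then $\Pi\Lambda$ is the identity and $\|\Lambda x\|_i=\Theta(|x|)$ for all $i$. By Lemma 5,
$$\|z-\Lambda\Pi z\|_{i+1}=O(\tau)\qquad\text{for }z\in O(1)K_i,\ i<\ell.\tag{8}$$
In this sense old points lie close to one fixed subspace, the image of Λ.

Put $\delta_i=\tau+\sigma_i-\sigma_{i+1}$ for $i<\ell$, and $\delta_\ell=\tau$. Define $\theta_i=\sum_{h=0}^i2^{h-i+1}\delta_h$. Scores are bounded and $\ell\tau\le1$, so with $\delta_{-1}=0$,
$$\theta_i\ge\delta_{i-1}+\delta_i,\qquad\theta_i\le2\theta_{i+1},\qquad\sum_i\theta_i\le4\sum_i\delta_i=O(1).\tag{9}$$
For small ε, every $\theta_i$ satisfies the upper bounds required in Lemmas 3 and 4.

**Lemma 6.** *For $i<\ell$, we have $N_i(\theta_i)\subseteq O(\theta_i)K_{i+1}$.*

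*Proof.* Write $\theta=\theta_i$ and $v=t_{i+1}$, and take $z\in\Delta_j^{t_i}(\theta)$. By Lemma 3,
$$z=M(f-f')+\xi,$$
where $M\ge1$ is a constant, $f,f'\in S_j^v(\theta)$, and $\|\xi\|_{i+1}=O(\theta)$.

Put $f''=f'+\Lambda\Pi(f-f')$. Applying (8) to $z$ gives $\|f-f''\|_{i+1}=O(\theta)$. Hence $\varphi_v(f'')\le\mu_j^v+O(\theta)$.

Since $f-f'\in V_{j-1}$, the points $f'$ and $f''$ lie in the same translate of $\operatorname{span}\{b_h:h\in J,\ h<j\}$. This translate is contained in $e_j+V_{j-1}$, where $\varphi_v\ge\mu_j^v$. Also $b_h\in2K_v$. By Lemma 1(c), both points are within $O(\theta)$ of the same point $f^*$. Therefore $\|z\|_{i+1}=O(\theta)$. Summing over $j$ proves the lemma. □

For $1\le i\le\ell$, set $U_i=\Pi F_{i-1}$. By Lemma 3, the columns of $F_i-F_{i-1}$ lie in $O(1)N_i(\theta_i)$. Lemma 6 then gives
$$\|U_{i+1}-U_i\|=O(\theta_i)\qquad(1\le i<\ell).\tag{10}$$
By (9), the total motion of the projected frame is bounded.

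### Following a smooth body

We now show that a smooth body approximately containing $\Pi p$ survives this motion. Define a norm ψ on $\mathbb R^J$ by the Moreau envelope
$$\psi(x)^2=\min_a\big(\|\Lambda(x-a)\|_1^2+|a|^2/\varepsilon\big).$$
Here $\|\cdot\|_1$ is still the norm of $K_1$. Taking $a=0$ gives the first inequality below, and Cauchy–Schwarz gives the second:
$$\psi(x)\le\|\Lambda x\|_1\le(1+O(\varepsilon))\psi(x).\tag{11}$$
In particular, $\psi(x)=\Theta(|x|)$. If $\hat x$ is a random vector with mean $x$, replacing the optimal $a$ by $a+\hat x-x$ gives
$$\mathbb E\,\psi(\hat x)^2\le\psi(x)^2+\mathbb E|\hat x-x|^2/\varepsilon.\tag{12}$$
Let $Z_i=\{U_iy/\psi(U_iy):y\in Y\}$. This set is symmetric about the origin.

**Lemma 7.** *If $y'\ne0$ is within distance θ of $Y$, then*
$$U_iy'/\psi(U_iy')\in(1+O(\varepsilon\theta))\operatorname{conv}Z_i.$$

*Proof.* Rescale $y'$ onto the boundary of $[-1,1]^J$. Its $\ell_\infty$-distance from $Y$ is then at most $2\theta$. Round each coordinate without bias to an adjacent multiple of $\varepsilon^2$. A coordinate equal to $\pm1$ is unchanged, so the result $\hat y$ lies in $Y$. Each coordinate has variance at most $2\theta\varepsilon^2$. By (12),
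$$\mathbb E\,\psi(U_i\hat y)\le(1+O(\varepsilon\theta))\psi(U_iy').$$
The lemma follows because $U_iy'=\mathbb E\,U_i\hat y$ lies in $(\mathbb E\,\psi(U_i\hat y))\operatorname{conv}Z_i$. □

**Lemma 8.** *There are $\kappa=\Theta(\varepsilon)$ and $1\le\rho_i\le1+O(\varepsilon)$ such that*
$$\Lambda Z_i\subseteq\rho_i\big(K_i+\kappa N_i(\theta_i)\big)\qquad(1\le i\le\ell).$$

*Proof.* By (11), the claim holds for $i=1$ with $\rho_1=1+O(\varepsilon)$. We prove the inductive step with $\rho_{i+1}=(1+O(\kappa\theta_i))\rho_i$. By (9), all $\rho_i$ are then $1+O(\varepsilon)$, and in particular at most 2.

Take $z\in\rho_i^{-1}\Lambda Z_i$. It has the form $z=r\Lambda\Pi F_{i-1}y$ with $y\in Y$ and $r=\Theta(1)$. Let $t_i=w_0,\dots,w_D=t_{i+1}$ be the successive hops. By (8), $\|z-rF_{i-1}y\|_i=O(\tau)$. Lemma 3, (4) and (9) now give
$$z-rF_{w_h}y\in O(1)N_{w_h}(\theta_i)\qquad(0\le h\le D).\tag{13}$$
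Neither this constant nor the bounds on $r$ depend on $B$ or κ. Fix $B$ so that $r\in[1/B,B]$ and the constant in (13) is at most $B-1$.

By induction, $z=x_0+\xi$ with $x_0\in K_i$ and $\xi\in\kappa N_i(\theta_i)$. We construct points $x_h\in K_{w_h}$ such that
$$x_{h-1}-x_h\in O(\varepsilon)N_{w_h}(\theta_i)\qquad(1\le h\le D).$$
Suppose $x_0,\dots,x_h$ have been found. By Lemma 3, $z-x_h\in O(\kappa+\varepsilon)N_{w_h}(\theta_i)$, which is contained in $N_{w_h}(\theta_i)$ for small ε. By (13), Lemma 4 applies to $x_h$ and supplies $x_{h+1}$.

Summing the differences and using Lemma 3, (4) and (9), we obtain
$$x_0-x_D\in O(\varepsilon)N_{i+1}(\theta_{i+1}).$$
The constant here is independent of κ, and we define κ to be this $O(\varepsilon)$ coefficient.

The old error has meanwhile become small: Lemma 6 gives $\xi\in O(\kappa\theta_i)K_{i+1}$. Hence
$$\Lambda Z_i\subseteq\rho_i(1+O(\kappa\theta_i))\big(K_{i+1}+\kappa N_{i+1}(\theta_{i+1})\big).$$
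Finally, apply Lemma 7 to $y'=U_i^{-1}U_{i+1}y$ for each $y\in Y$. By (10), this gives $Z_{i+1}\subseteq(1+O(\varepsilon\theta_i))\operatorname{conv}Z_i$, which completes the step. □

**Theorem 2.** *Fix $D>k\ge0$. For $L\ge8$ and $1/L\le\eta\le1$, the $(k,L)$-instances in $\mathbb R^D$ admit a deterministic scheme of accuracy η and size*
$$\big(\eta^{-1}\log^{k+1}L\big)^{O((k+1)(D+k))}.$$

*Proof.* We use induction on $k$. For $k=0$ there are only rank windows, so the algorithm makes no recursive call.

First consider a normalized instance. We claim that every input $p$ in the subtree of $o$ lies in $(1+O(\varepsilon))K_o$. This is trivial for $p\in X_o$, and follows from Lemma 3 if $\ell=0$.

For $\ell\ge1$, Lemma 3 and (8) give
$$\|p\|_1\le1+O(\varepsilon),\qquad\|p-\Lambda\Pi p\|_1=O(\tau).$$
So $\psi(\Pi p)\le1+O(\varepsilon)$. Every nonzero vector is a positive multiple of some $U_\ell y'$ with $y'$ on the boundary of the cube. Lemma 7 therefore gives $\Pi p\in(1+O(\varepsilon))\operatorname{conv}Z_\ell$. By Lemma 8 and (4), $\Lambda\Pi p\in(1+O(\varepsilon))K_\ell$. The same holds for $p$, because $K_1\subseteq2K_\ell$. At most $D$ further applications of Lemma 3 prove the claim.

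Reservoir A at $o$ gives $K_o\subseteq(1+2\varepsilon)[Q_o]+2\varepsilon\tau K_o$. Comparing support functions yields $K_o\subseteq(1+O(\varepsilon))[Q_o]$. Thus the accuracy at $o$ is $O(\varepsilon)$.

For a general instance, use restarts with the label $(m_j(v))_{j\in J}$, where $m_j(v)$ is the maximum of $\lfloor\log_2\lambda_j(K_w)\rfloor$ over the subtree of $v$. Assume (3) inductively. Then each path meets $O(\log L)$ pieces.

Within a piece, the symmetric hull of the inputs at or below $v$ lies between $K_v$ and $C_v$. Its $j$-th length therefore lies in $[2^{m_j-1},2^{m_j+2}]$. Scaling coordinate $j$ by $2^{2-m_j}$ normalizes the piece. A suitable $\varepsilon=\Theta(\eta/\log L)$ gives overall accuracy η, which also maintains (3).

**Space Complexity.** We have $\log(1/\tau)=O(\log L)$. A node keeps $O(\varepsilon^{-2D}\log^2L)$ reservoirs, and witnesses multiply their size by a constant. By Lemma 2, the size satisfies
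$$\mathcal S(D,k,\eta,L)\le O(\varepsilon^{-2D}\log^2L)\Big(\varepsilon^{-D}+\mathcal S(D+1,k-1,\varepsilon,L')\Big).$$
Here $L'=\Theta(\tau^{-4})\ge1/\varepsilon$, so $\log L'=O(\log L)$. The recursive term is absent for $k=0$. There are $k+1$ levels, all dimensions are at most $D+k$, and all accuracies are $\Omega(\eta/\log^{k+1}L)$. The stated bound follows. □

## 6 Arbitrary Point Sets

**Theorem 3.** *For fixed $d$ and $0<\varepsilon\le1/2$, there is a deterministic summary of finite point sets in $\mathbb R^d$ that can be merged along any binary tree and always contains an ε-kernel. At a node of Strahler number $h$, it consists of*
$$\varepsilon^{-O(d^2)}\log^{O(d^3)}(h+1)$$
*real numbers. For $n\ge4$ points, this is $\varepsilon^{-O(d^2)}(\log\log n)^{O(d^3)}$. Neither $n$ nor the tree needs to be known in advance.*

*Proof.* Lift each point $p$ to $(p,1)$. Use restarts with the label $(d',i)$, where $d'$ is the dimension of the affine hull and $i=\lceil\log_2(h+1)\rceil$. The points stored by a scheme of finite accuracy span the same flat as its inputs, so each node can compute its label.

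Within a piece, all affine hulls coincide. Use the lexicographically first $d'$ coordinates that parametrize this flat, followed by the lifted coordinate. The symmetric hulls become bodies in $\mathbb R^{d'+1}$ with $\lambda_{d'+1}=1$. Apply Theorem 2 with
$$k=d',\qquad \eta_i=\frac{\varepsilon}{4(d+1)i^2},\qquad L=2^i/\eta_i.$$

A path meets at most $d+1$ pieces for each $i$. The product of the factors $1+\eta_i$ along it is therefore at most $1+\varepsilon$. By (2), the summarized set $P$ and the stored set $Q$ satisfy $w(P,u)\le(1+\varepsilon)w(Q,u)$ for every $u$. So $Q$ is an ε-kernel.

The size bound follows from $\log L=O(i+\log(1/\varepsilon))$, since every fixed power of $\log(1/\varepsilon)$ is $O(1/\varepsilon)$. □

The proof also allows points to be inserted at internal nodes. If a kernel of the optimal size $O(\varepsilon^{-(d-1)/2})$ is wanted as output, run the summary with $\varepsilon/2$ and apply the offline construction of [2] to its stored points.

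## 7 Applications

An ε-kernel gives $(1+O(\varepsilon))$-approximations to the diameter, the width, the radius of the smallest enclosing cylinder and the volume of the smallest bounding box [2]. The same paper reduces minimum-width annuli, spherical shells and cylindrical shells to kernels in a higher fixed dimension, with error polynomial in ε. These reductions map each point separately, so they commute with merging.

**Corollary 1.** *In fixed dimension, each of these problems has a deterministic, fully mergeable $(1+\varepsilon)$-approximation summary of size polynomial in $1/\varepsilon$ and $\log\log n$.*

A *$(z,\varepsilon)$-kernel* approximates directional widths even after up to $z$ extreme points are removed from each side. Agarwal, Har-Peled and Yu [3] proved that peeling produces one: extract a $c\varepsilon$-kernel of the remaining points $2z+1$ times, for a small absolute constant $c$, and take the union. As in the streaming case [11], the rounds can be run simultaneously.

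**Corollary 2.** *In fixed dimension, $(z,\varepsilon)$-kernels have deterministic, fully mergeable summaries of size $(z+1)\,\varepsilon^{-O(d^2)}(\log\log n)^{O(d^3)}$.*

*Proof.* Run $2z+1$ copies of Theorem 3 with error $c\varepsilon$, feeding the input to the first. Whenever a copy discards a point at a node, insert that point into the next copy at the same node. At every node, the inputs of each copy are then exactly the points not stored by earlier copies. The stored sets thus form a peeling. □

## 8 Conclusions

In every fixed dimension, ε-kernels can be merged in arbitrary order with space polynomial in $1/\varepsilon$ and $\log\log n$. We make no claim that the exponents are optimal. They arise because each level of the recursion uses a fine grid of rays and loses a factor $\log L$ in accuracy. A natural next goal is to obtain, in all dimensions, the same kind of dependence on $n$ together with the offline exponent $(d-1)/2$ for $1/\varepsilon$.
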